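# A Short Proof of the Deterministic $(1/4-\epsilon)$-Approximation for Non-Monotone DR-submodular Maximization under Size Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximizing a non-negative DR-submodular function of $n$ integer variables under a size constraint $k$. The main result of Tran and Pham is that a deterministic algorithm can reach the ratio $1/4-\epsilon$ with $O(\frac n\epsilon\log\frac1\epsilon\log k)$ queries. We give a short, self-contained proof of this result through a simpler algorithm, which needs only $O(\frac n\epsilon\log\frac k\epsilon)$ queries and allows arbitrary coordinate bounds. The algorithm cuts each coordinate into blocks and grows two disjoint solutions with decreasing thresholds, testing only the smallest unused block of a coordinate. It needs neither a preliminary approximation algorithm nor a binary search.

**Keywords:** Approximation algorithm · DR-submodular · Integer lattice · Size constraint · Twin greedy

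## 1 Introduction

In allocation tasks such as distributing an advertising budget, one must decide how many units each option receives. Later units are typically worth less than earlier ones, and they may even do harm. DR-submodular functions on the integer lattice [11] model such objectives.

Let $E$ be a set of $n$ elements, let $\mathbf B\in\mathbb Z_+^E$, and let $\mathbf 1_e$ be the unit vector of $e\in E$. A function $f$ on the box $[\mathbf 0,\mathbf B]=\{\mathbf x\in\mathbb Z_+^E:\mathbf x\le\mathbf B\}$ is *DR-submodular* if

$$
f(\mathbf x+\mathbf 1_e)-f(\mathbf x)\ \ge\ f(\mathbf y+\mathbf 1_e)-f(\mathbf y)
\qquad\text{whenever }\mathbf 0\le \mathbf x\le\mathbf y\text{ and }\mathbf y+\mathbf 1_e\le\mathbf B .
$$

**Definition 1 (DrSMC problem).** The input is a positive integer $k$ and a value oracle for a DR-submodular function $f:[\mathbf 0,\mathbf B]\to\mathbb R_+$. The task is to maximize $f(\mathbf x)$ over all $\mathbf x\in[\mathbf 0,\mathbf B]$ with $\|\mathbf x\|_1\le k$. The maximum is denoted by $\mathsf{opt}$.

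Tran and Pham [15, Theorem 2] state a deterministic $(1/4-\epsilon)$-approximation for DrSMC with $O(\frac n\epsilon\log\frac1\epsilon\log k)$ queries. Their argument analyzes two algorithms. The first estimates $\mathsf{opt}$ within a constant factor, and the second runs a threshold greedy procedure from that estimate.

The estimate is there to control the number of queries. Each threshold costs $O(n\log k)$ queries in binary searches, so only $O(\frac1\epsilon\log\frac1\epsilon)$ thresholds are affordable. The same obstacle arises if one passes to a knapsack instance with $O(n\log k)$ items [4] and scans all items at each threshold. This raises the question of whether a single greedy procedure, with no estimate of $\mathsf{opt}$, is enough.

**Our Contributions and Techniques.** We show that it is.

- We give a deterministic algorithm for DrSMC with ratio $1/4-\epsilon$ and $O(\frac n\epsilon\log\frac k\epsilon)$ queries (Theorem 1). This implies the guarantee of [15], with the product of two logarithms replaced by their sum. The algorithm differs from theirs; see Remark 2.
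- The proof consists of two elementary facts about blocks and one charging inequality. It invokes no other approximation result.

**Table 1.** Algorithms with ratio $1/4-\epsilon$ for DrSMC, for $k\ge2$. The reduction of [4] produces a knapsack instance with $O(n\log k)$ items.

| Reference | Query complexity | Type | Estimates $\mathsf{opt}$ first |
|---|---|---|---|
| Pham et al. [10] with [4] | $O(\frac n\epsilon\log\frac1\epsilon\log k)$ | Randomized | Yes |
| Liu and Zhang [9] with [4] | $O(\frac n{\epsilon^2}\log^2\frac1\epsilon\log k)$ | Deterministic | Yes |
| Tran and Pham [15] | $O(\frac n\epsilon\log\frac1\epsilon\log k)$ | Deterministic | Yes |
| This paper | $O(\frac n\epsilon(\log\frac1\epsilon+\log k))$ | Deterministic | No |

Three of our ingredients are known: cutting coordinates into blocks [4], decreasing thresholds [2], and growing two disjoint solutions together [1, 6, 8]. What we add is a rule for the order of the tests. Since $f$ is concave along each coordinate, *the smallest unused block of a coordinate has the largest gain per unit*. If that block fails a threshold, so do all the others.

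Each threshold therefore causes at most $2n$ failed tests, and each successful test uses up a block for good. The cost of the thresholds and the number of blocks now add instead of multiplying. We can thus afford to start from the best singleton value, and the whole estimation stage disappears.

**Organization.** Section 2 discusses earlier work. Section 3 defines the blocks and proves their two properties. Section 4 gives the algorithm and its analysis, and Section 5 concludes.

## 2 Related Works

**Monotone DR-submodular functions.** Soma and Yoshida [12] obtained the ratio $1-1/e-\epsilon$ under a size constraint by combining the decreasing thresholds of Badanidiyuru and Vondrák [2] with a binary search for each step length. Ene and Nguyen [4] replaced each coordinate by a few weighted items whose subset sums cover its range, and ran density greedy on these items. Lemma 1 below is a variant of their decomposition. The submodularity of the resulting set function is also their observation.

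**Non-monotone DR-submodular functions.** Soma and Yoshida [13] treated the unconstrained problem. Khodabakhsh and Nikolova [7] studied the size constraint and proposed a random greedy algorithm with expected ratio $1/e$. The work closest to ours is [15]. Its first stage separates the large and small coordinates of an optimum, builds two possibly infeasible vectors, and trims them. Its second stage maintains three vectors and moves whole coordinates between two of them. None of these steps is needed here.

**Two disjoint solutions.** For set functions, the use of disjoint solutions to offset non-monotonicity goes back at least to Gupta et al. [5]. The two solutions are built simultaneously by Kuhnle [8], by Amanatidis et al. [1], and in the twin greedy algorithm of Han et al. [6]. Chen and Kuhnle [3] gave deterministic linear-query algorithms for the size constraint.

For a knapsack constraint with $m$ items, Sun et al. [14] analyzed a threshold twin greedy algorithm. It uses $O(\frac m\epsilon\log\frac m\epsilon)$ queries but may exceed the budget, and they restore feasibility by enumeration. Liu and Zhang [9] recently obtained a feasible deterministic $(1/4-\epsilon)$-approximation with $O(\frac m{\epsilon^2}\log^2\frac1\epsilon)$ queries. They use an estimate of the optimum, guesses of a residual budget, and a bicriteria subroutine. Neither query bound yields the bound of [15] when $m=\Theta(n\log k)$. Our Lemma 3 is a condensed form of the charging argument in [6, 14].

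## 3 Preliminaries

Write $f(\mathbf x\mid\mathbf y)=f(\mathbf x+\mathbf y)-f(\mathbf y)$. We assume $0<\epsilon<1/4$, since otherwise the zero vector meets the ratio. We also assume $1\le\mathbf B(e)\le k$ for all $e$. Deleting coordinates with bound $0$ and lowering larger bounds to $k$ does not change the problem.

We require $f$ to be defined only on the box. This covers, by restriction, the functions on $\mathbb Z_+^E$ considered in [15].

**Blocks.** For each $e\in E$, start with the remainder $r=\mathbf B(e)$. While $r>0$, create a *block of $e$* of size $\lceil\epsilon r\rceil$ and subtract this size from $r$. Let $N$ be the set of all blocks, and let $c(u)\le\lceil\epsilon k\rceil$ be the size of block $u$.

For $S\subseteq N$, let $\mathbf v(S)\in[\mathbf 0,\mathbf B]$ be the vector whose coordinate $e$ is the total size of the blocks of $e$ in $S$. Put

$$
c(S)=\|\mathbf v(S)\|_1,\qquad g(S)=f(\mathbf v(S)),\qquad g(u\mid S)=g(S\cup\{u\})-g(S).
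$$

The *density* of a block $u\notin S$ is $\rho(u\mid S)=g(u\mid S)/c(u)$.

**Lemma 1.** *Each element has at most $1+\epsilon^{-1}\ln k$ blocks, and every vector in $[\mathbf 0,\mathbf B]$ equals $\mathbf v(S)$ for some $S\subseteq N$.*

*Proof.* Just before the $i$-th block of an element is created, we have $1\le r\le(1-\epsilon)^{i-1}k$. Hence $i\le1+\epsilon^{-1}\ln k$.

For the second claim, we show by induction on $r$ that the blocks cut from a remainder $r$ represent every integer $q\in[0,r]$ as a subset sum. This is clear for $r=0$. For $r>0$, the first block has size $b=\lceil\epsilon r\rceil\le(r+1)/2$. If $q\ge b$, use this block and represent $q-b\le r-b$ by the later blocks. Otherwise $q\le b-1\le r-b$, and the later blocks represent $q$ itself. ∎

**Lemma 2.** *Let $S\subseteq S'\subseteq N$. If $u\notin S$ and $u'\notin S'$ are blocks of the same element $e$ and $c(u)\le c(u')$, then*

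$$
\rho(u'\mid S')\ \le\ \rho(u\mid S)\ \le\ f(\mathbf 1_e).
$$

*Proof.* The density $\rho(u\mid S)$ is the average of the first $c(u)$ terms of the sequence

$$
f(\mathbf 1_e\mid\mathbf v(S)+i\mathbf 1_e),\qquad i=0,1,\dots
$$

By DR-submodularity, this sequence is non-increasing, and enlarging $S$ cannot increase any term. So neither taking more terms nor enlarging $S$ increases the average. Moreover, every term is at most $f(\mathbf 1_e\mid\mathbf 0)\le f(\mathbf 1_e)$. ∎

Taking $u'=u$ in Lemma 2 shows that $g$ is a submodular set function.

## 4 The Proposed Algorithm

The algorithm grows two disjoint sets of blocks, $X$ and $Y$. A block is *free* if it lies in neither set. A set $S\in\{X,Y\}$ is *open* if $c(S)\le(1-\epsilon)k$. In each round, each open set visits each element and takes its free blocks, smallest first, as long as they meet the current threshold.

> **Algorithm 1: Smallest-Block Twin Greedy**
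>
> **Input:** $f,E,\mathbf B,k,\epsilon$.
>
> 1. Create the blocks, and set $X\leftarrow\emptyset$ and $Y\leftarrow\emptyset$.
> 2. Set $M\leftarrow\max_{e\in E}f(\mathbf 1_e)$ and $T\leftarrow\lceil\epsilon^{-1}\ln(k/\epsilon)\rceil$. Write $\theta_j=(1-\epsilon)^jM$.
> 3. **For** each round $j=1,\dots,T$, each $S\in\{X,Y\}$ and each $e\in E$:
>    - **While** $S$ is open and $e$ has a free block:
>      - Let $u$ be a smallest free block of $e$.
>      - **If** $\rho(u\mid S)\ge\theta_j$, add $u$ to $S$. **Otherwise** leave the while loop.
> 4. **Return** the vector $\mathbf s\in\{\mathbf v(X),\mathbf v(Y)\}$ of larger value.

Both candidates are feasible. Indeed, only an open set receives a block, so its new size is an integer that is at most $(1-\epsilon)k+\lceil\epsilon k\rceil<k+1$.

The analysis uses the following notation.

- In formulas, $X$ and $Y$ denote the two sets at termination.
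- $O\subseteq N$ satisfies $g(O)=\mathsf{opt}$ and $c(O)\le k$. Such a set exists by Lemma 1.
- A block $u$ taken in round $j$ has *price* $p(u)=\theta_jc(u)\ge0$. For $A\subseteq X\cup Y$, let $p(A)=\sum_{u\in A}p(u)$.

Each block gains at least its price when it is taken, and $g(\emptyset)\ge0$. Hence

$$
p(X)\le g(X)\le\mathsf{opt},\qquad p(Y)\le g(Y)\le\mathsf{opt}.\tag{1}
$$

The next lemma charges the optimal blocks that $X$ misses. Those that $Y$ took early are paid for by their own prices, and the rest are paid for by the blocks of $X\setminus O$.

**Lemma 3.** *The following inequality holds, and so does the one with $X$ and $Y$ exchanged:*

$$
(1-\epsilon)\bigl(g(O\cup X)-g(X)\bigr)\ \le\ p(O\cap Y)+p(X\setminus O)+\tfrac32\epsilon\,\mathsf{opt}.
$$

*Proof.* We first show that every block $u\notin X$ satisfies

$$
(1-\epsilon)\,g(u\mid X)\le\theta_jc(u)\quad\text{if $u$ is free and $X$ is open at the start of round $j$.}\tag{2}
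$$

This says that $\rho(u\mid X)\le\theta_{j-1}$. For $j=1$ it follows from Lemma 2, since $\theta_0=M$. For $j>1$, the block $u$ was free and $X$ was open throughout round $j-1$. In that round, the while loop for $X$ and the element of $u$ must therefore have ended by rejecting a block no larger than $u$. Lemma 2 then gives $\rho(u\mid X)<\theta_{j-1}$.

Let $t$ be the last round at whose start $X$ is open. All blocks of $X$ are taken in rounds up to $t$, so

$$
\theta_t\,c(A)\le p(A)\qquad\text{for every }A\subseteq X.\tag{3}
$$

A block $u\in O\setminus X$ either is free at the start of round $t$, or entered $Y$ in some round $j<t$. By (2), the quantity $(1-\epsilon)g(u\mid X)$ is at most $\theta_tc(u)$ in the first case and at most $\theta_jc(u)=p(u)$ in the second. Therefore

$$
\begin{aligned}
(1-\epsilon)\bigl(g(O\cup X)-g(X)\bigr)
&\le\sum_{u\in O\setminus X}(1-\epsilon)\,g(u\mid X)\\
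&\le p(O\cap Y)+\theta_t\,c(O\setminus X)\\
&\le p(O\cap Y)+p(X\setminus O)+\theta_t\,\bigl(k-c(X)\bigr).
\end{aligned}
$$

The first step is submodularity. The last uses $c(O\setminus X)=c(X\setminus O)+c(O)-c(X)$, together with $c(O)\le k$ and (3).

It remains to bound the last term. If $X$ is open at termination, then $t=T$, and the term is at most $\theta_Tk\le\epsilon M\le\epsilon\,\mathsf{opt}$. Otherwise $c(X)>(1-\epsilon)k$, so $k-c(X)<\epsilon k\le\frac32\epsilon\,c(X)$. By (3) and (1), the term is then at most $\frac32\epsilon\,p(X)\le\frac32\epsilon\,\mathsf{opt}$. ∎

**Theorem 1.** *For every $\epsilon\in(0,1/4)$, the deterministic Algorithm 1 returns a feasible solution $\mathbf s$ of DrSMC with $f(\mathbf s)\ge(\frac14-\epsilon)\,\mathsf{opt}$. It makes $O(\frac n\epsilon\log\frac k\epsilon)$ queries, which is $O(\frac n\epsilon\log\frac1\epsilon\log k)$ for $k\ge2$.*

*Proof.* We begin with the ratio. Since $X$ and $Y$ are disjoint, $(O\cup X)\cap(O\cup Y)=O$. Submodularity and non-negativity give

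$$
\mathsf{opt}\le g(O)+g(O\cup X\cup Y)\le g(O\cup X)+g(O\cup Y).
$$

Add the two inequalities of Lemma 3. Their four price terms sum to $p(X)+p(Y)$, so by (1),

$$
(1-\epsilon)\,\mathsf{opt}\ \le\ g(X)+g(Y)+p(X)+p(Y)+3\epsilon\,\mathsf{opt}\ \le\ 4f(\mathbf s)+3\epsilon\,\mathsf{opt}.
$$

This rearranges to $f(\mathbf s)\ge(\frac14-\epsilon)\,\mathsf{opt}$.

We now count queries. Computing $M$ and $f(\mathbf 0)$ takes $n+1$ queries. If the current values of the two sets are stored, each density test takes one more. A successful test uses up a block, so there are at most $|N|$ successful tests. A failed test ends a while loop, so there are at most $2nT$ failed tests. By Lemma 1, the total is at most

$$
n+1+n\Bigl(1+\frac{\ln k}\epsilon\Bigr)+2n\Bigl\lceil\frac{\ln(k/\epsilon)}\epsilon\Bigr\rceil=O\Bigl(\frac n\epsilon\log\frac k\epsilon\Bigr).
$$

Finally, for $k\ge2$ both $\log_2k$ and $\log_2\frac1\epsilon$ are at least $1$, so their sum is at most twice their product. ∎

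**Remark 1.** For $k=1$, the first $n+1$ queries already solve the problem exactly. For $k\ge2$, taking $\epsilon=1/20$ gives the ratio $1/5$ with $O(n\log k)$ queries. Theorem 1 thus also covers the other guarantee of [15], namely the ratio $0.044$ with $O(n\log k)$ queries.

**Remark 2.** Theorem 2 of [15] is worded as a claim about the particular algorithm FastDrSub+, for any value of an internal parameter $\alpha\in(0,1)$. We have proved its ratio and query bound for Algorithm 1, not for that pseudocode.

The claim about the pseudocode does need a restriction on $\alpha$. Take $n=k=10$, $f(\mathbf x)=\sum_e\min\{\mathbf x(e),1\}$, $\epsilon=1/10$ and $\alpha=1/2000$. Since $\alpha k<1$, the first stage can make no greedy step, and it returns a single-coordinate vector of value $1$. The resulting estimate $\Gamma$ exceeds $2000$. Every threshold of the second stage is then at least $\epsilon\Gamma/(16k)>1$, so that stage adds nothing. The output has value $1$, whereas $(\frac14-\epsilon)\,\mathsf{opt}=1.5$. This example does not concern the tuned value of $\alpha$ recommended in [15].

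## 5 Conclusion

One threshold greedy procedure gives a deterministic $(1/4-\epsilon)$-approximation for DrSMC with $O(\frac n\epsilon\log\frac k\epsilon)$ queries. The ratio comes from the twin greedy charging argument. The query bound comes from testing only the smallest free block of each coordinate, which makes a separate estimate of the optimum unnecessary. This rule relies only on diminishing returns, so it may also shorten other threshold algorithms on the integer lattice.
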